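# The maximum of the periodogram in Banach spaces: a Gumbel law without Gaussian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest norm of the discrete Fourier transform over the Fourier frequencies is the classical statistic for finding a hidden periodicity. Its Gumbel limit has been derived from Gaussian approximations, first for real data and then, under conditions on the covariance eigenvalues, for Hilbert space valued data. We prove the Gumbel limit in an arbitrary separable Banach space. For independent observations and a centering computed from the data, the central limit theorem is sufficient. In fact we need only uniformly integrable weak second moments and partial sums of order $o(\sqrt{n\log n})$, and this order is sharp. Gaussian approximation cannot give the result: even for bounded data and an equivalent norm on Hilbert space, the covariance does not determine the centering. The theorem extends to nonlinear weakly dependent time series. It yields a test for a periodic signal of unknown period, in any norm, for which no model has to be fitted.

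**Keywords:** periodogram, hidden periodicities, functional time series, probability in Banach spaces, extreme values.

**MSC2020:** 60B12, 60G70, 62M15, 62R10.

## 1 Introduction

A periodic component of unknown period shows up as a peak of the periodogram. To judge whether a peak is significant, one needs the distribution of the highest peak that noise alone produces. When the observations are curves, the height of a peak depends on a norm. The $L^2$ norm is convenient, but a periodic effect confined to a short part of each curve is better seen in the supremum norm. For inference in that norm see Dette, Kokot and Aue [6].

We first fix notation. Let $B$ be a complex separable Banach space and $\mathcal F$ the closed unit ball of its dual. Real data are regarded as elements of a complexification, for instance the complex space $C[0,1]$. For $B$-valued $X_1,\dots,X_n$ put
$$
\mathcal X_n(\omega)=n^{-1/2}\sum_{t=1}^nX_te^{-\mathrm it\omega},\qquad M_n=\max_{1\le j\le q}\|\mathcal X_n(\omega_j)\|^2,
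$$
where $\omega_j=2\pi j/n$ and $q=\lfloor(n-1)/2\rfloor$. We write $\mathcal G$ for the standard Gumbel law.

Fisher [8] treated real Gaussian noise. Davis and Mikosch [4] proved $M_n-\log q\to\mathcal G$ for standardized real iid data with a moment of order $r>2$. Lin and Liu [15] weakened the moment condition to $E[X_1^2;|X_1|>t]=o(1/\log t)$ and also covered nonlinear processes.

Our starting point is the Hilbert space theorem of Cerovecki, Characiejus and Hörmann [2]. It requires at least four moments, distinct covariance eigenvalues, and conditions linking their decay to the moments of the scores. Linear processes are handled there by inverting the filter, and the test is worked out for a first order autoregression whose operator can be estimated in norm. Related problems for functional data are testing a known period [10] and selecting the number of periodic components [19].

The proofs in [2, 4, 15] replace the data by Gaussian data. In [2], the high-dimensional central limit theorem of [3] is applied to a growing number of principal components. Decker, Kong and Volgushev [5] have since developed Gaussian approximations for maxima of many $L^2$ norms, assuming polynomial decay of the scores. For a general norm this route is blocked. The variable $M_n^{1/2}$ fluctuates on the scale $(\log n)^{-1/2}$, whereas the central limit theorem can be arbitrarily slow even for an equivalent norm on Hilbert space (Rhee and Talagrand [17]).

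We show that the Gumbel law nevertheless holds in every separable Banach space (Theorem 1), although the Gaussian approximation of $M_n$ is false in general (Theorem 2). We then extend the limit theorem to $L^r$-$m$-approximable sequences (Theorem 3). To our knowledge this extension is new in Hilbert space too. Theorem 4 gives the resulting test.

The proof compares the Fourier transform with a sum in which the data are kept and the phases are independent and uniform. It has three steps.

1. Integration by parts in the phases shows that the norm of this sum has a locally exponential tail.
2. Exchangeability and equidistribution show that, for most tuples of frequencies, the ordinates behave like conditionally independent copies of the sum.
3. A convex substitute for the conditional quantile concentrates, which gives a deterministic centering.

The first step is in the spirit of Stein's method. The third combines the variational formula of [18] with the self-bounding argument for conditional Rademacher averages [1]. Our assumptions are modelled on the Ledoux–Talagrand conditions for the law of the iterated logarithm [14, Chapter 8].

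Section 2 treats independent data and Section 3 dependent data. Section 4 describes the test, Section 5 concludes, and Section 6 contains the proofs.

## 2 Main results

In this section $X_1,X_2,\dots$ are iid with $E\|X_1\|<\infty$ and $EX_1=0$.

**Assumption 1.** The family $\{|f(X_1)|^2:f\in\mathcal F\}$ is uniformly integrable, and $\sigma^2:=\sup_{f\in\mathcal F}E|f(X_1)|^2>0$.

**Assumption 2.** $\sup_\omega E\|\mathcal X_n(\omega)\|=o(\sqrt{\log n})$.

For iid data, the contraction principle shows that Assumption 2 is equivalent to
$$E\|X_1+\dots+X_n\|=o(\sqrt{n\log n}).$$
Both assumptions hold whenever $X_1$ is nondegenerate and satisfies the central limit theorem in $B$ [14, Section 10.1]. In spaces of type 2, finite variance is therefore enough. In a Hilbert space $\sigma^2$ is the largest covariance eigenvalue, and in $C[0,1]$ it is $\max_uE|X_1(u)|^2$.

### 2.1 The limit theorem

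Let $U_1,U_2,\dots$ be iid uniform on the unit circle and independent of the data. We write $P_U$ and $E_U$ for probability and expectation given the data. Define
$$
\Lambda_n(y)=qP_U\Big(\Big\|n^{-1/2}\sum_{t=1}^nU_tX_t\Big\|>y\Big),\qquad \hat b_n=\inf\{b\ge0:\Lambda_n(\sqrt b)\le1\}. \tag{2.1}
$$

**Theorem 1.** *Let $B$ be any separable Banach space and let Assumptions 1 and 2 hold. Then $\hat b_n/\log n\to\sigma^2$ in probability, and for every $x\in\mathbb R$*
$$
\#\{j\le q:\|\mathcal X_n(\omega_j)\|^2>\hat b_n+\sigma^2x\}\xrightarrow{d}\operatorname{Poisson}(e^{-x}).
$$
*In particular,*
$$
\sigma^{-2}(M_n-\hat b_n)\xrightarrow{d}\mathcal G .
$$
*If moreover*
$$
E[\|X_1\|^2;\|X_1\|>t]=o(1/\log t), \tag{2.2}
$$
*then $\hat b_n-b_n\to0$ in probability, where $b_n$ is a median of $\hat b_n$. Hence $\sigma^{-2}(M_n-b_n)\xrightarrow{d}\mathcal G$.*

Condition (2.2) is the one Lin and Liu [15] use on the real line. It follows from $E\|X_1\|^2\log^+\|X_1\|<\infty$. The first part of the theorem does not even require $E\|X_1\|^2<\infty$.

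### 2.2 The centering sequence

The next theorem shows that $b_n$ cannot in general be read off from the covariance, and that Assumption 2 is sharp.

**Theorem 2.** *(a) Let $a_n\to\infty$ with $a_n=o(\sqrt{\log n})$. There are an equivalent norm on $\ell_2$ and a bounded symmetric $X_1$ such that*
$$\limsup_{n\to\infty}P(M_n-\log q\ge a_n)=1,$$
*whereas $M_n-\log q\xrightarrow{d}\mathcal G$ for Gaussian data with the same covariance.*

*(b) There are a space $B$ and a bounded symmetric $X_1$ with $E\|X_1+\dots+X_n\|=O(\sqrt{n\log n})$ and $\limsup_nP(M_n=\log n)=1$. No deterministic affine normalization of $M_n$ then has a nondegenerate limit.*

Under additional regularity the Gaussian centering is correct. Let $\Gamma$ be the circularly symmetric Gaussian element with $E|f(\Gamma)|^2=E|f(X_1)|^2$ for all $f\in\mathcal F$.

**Proposition 1.** *Let $r>2$ and $\sigma^2>0$. Suppose that either*

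*(a) $B$ is a Hilbert space and $E\|X_1\|^r<\infty$, or*

*(b) $B=C[0,1]$ and $E\|X_1\|_{C^\alpha}^r<\infty$ for some Hölder exponent $\alpha\in(0,1]$.*

*Then $b_n$ in Theorem 1 can be replaced by the solution of $qP(\|\Gamma\|^2>b_n)=1$.*

**Example 1.** In a Hilbert space with covariance eigenvalues $\lambda_1>\lambda_2\ge\lambda_3\ge\dots$ we have $\|\Gamma\|^2=\sum_k\lambda_kE_k$, with iid standard exponential $E_k$. Conditioning on $E_2,E_3,\dots$ gives
$$b_n=\lambda_1\log q-\lambda_1\sum_{k\ge2}\log(1-\lambda_k/\lambda_1)+o(1).$$
This recovers Theorem 4 of [2].

**Example 2.** Suppose that (b) holds and $X_1$ has the covariance of Brownian motion. The classical tail asymptotics for planar Brownian motion give $P(\|\Gamma\|^2>b)\sim2e^{-b}$. Hence $M_n-\log n\xrightarrow{d}\mathcal G$.

## 3 Extension to weakly dependent processes

We use the dependence concept of Hörmann and Kokoszka [9]. Under the usual moment and contraction conditions it covers functional autoregressive, bilinear and ARCH models.

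**Assumption 3.** We have $X_t=\phi(\zeta_t,\zeta_{t-1},\dots)$ with iid $\zeta_t$, where $EX_0=0$ and $E\|X_0\|^r<\infty$ for some $r>2$. With an independent copy $(\zeta_t')$ of $(\zeta_t)$, the numbers
$$
\nu_m=\big(E\|X_m-\phi(\zeta_m,\dots,\zeta_1,\zeta_0',\zeta_{-1}',\dots)\|^r\big)^{1/r},\qquad m\ge0,
$$
are summable.

The scale is now determined by the peak of the spectrum:
$$
\sigma^2(\omega)=\sup_{f\in\mathcal F}\sum_{h\in\mathbb Z}E[f(X_h)\overline{f(X_0)}]e^{-\mathrm ih\omega},\qquad\sigma^2=\max_{0\le\omega\le\pi}\sigma^2(\omega).
$$
The random phases are attached to blocks, as in a blockwise multiplier bootstrap. Fix $\gamma\in(0,1/2)$, and put $N=\lceil n^\gamma\rceil$ and $\ell=\lfloor n/N\rfloor$. Define
$$
\xi_s(\omega)=\ell^{-1/2}\sum_{t=(s-1)\ell+1}^{s\ell}X_te^{-\mathrm i(t-s\ell)\omega},\qquad
\Lambda_n(y)=\sum_{j=1}^qP_U\Big(\Big\|N^{-1/2}\sum_{s=1}^NU_s\xi_s(\omega_j)\Big\|>y\Big). \tag{3.1}
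$$
Define $\hat b_n$ from $\Lambda_n$ as before. For $N=n$, formula (3.1) reduces to (2.1).

**Theorem 3.** *Let $B$ be any separable Banach space, let Assumptions 2 and 3 hold, and let $\sigma^2>0$. Then all conclusions of Theorem 1 hold, including those with deterministic centering.*

No filter is inverted. The spectrum may vanish at some frequencies, and its peak may have any shape.

**Remark 1.** In Hilbert spaces and in $L^p$, $2\le p<\infty$, Assumption 3 implies Assumption 2. Indeed, decomposing $X_t$ into martingale differences and using the inequality (6.2) below gives $E\|\mathcal X_n(\omega)\|\le C\sum_m\nu_m$. The implication also holds in $C[0,1]$ if Assumption 3 is satisfied in a Hölder norm. To see this, use the embeddings $C^\alpha\subset W^{\beta,p}\subset C[0,1]$ with $p\ge2$ and $1/p<\beta<\alpha$. The middle space is a subspace of an $L^p$ space.

## 4 Detecting periodic signals

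Suppose that we observe
$$
Y_t=\mu_0+\mu(t)+X_t,\qquad\mu(t)=\sum_{k=1}^Kc_ke^{\mathrm i\varphi_kt}.
$$
Here $\mu_0,c_k\in B$, the frequencies $\varphi_k$ and $K\le n$ are unknown and may depend on $n$. Every signal with period at most $n$ has this form. The null hypothesis is $\mathcal H_0:\mu\equiv0$.

Compute $M_n^Y$ and $\Lambda_n^Y$ from $Y_t-\bar Y$, where $\bar Y$ is the sample mean, and use the $p$-value
$$
\hat p_n=1-\exp\big\{-\Lambda_n^Y\big(\sqrt{M_n^Y}\big)\big\}.
$$
It can be evaluated by simulating phases. Let $\psi_n=\max_{j\le q}\|n^{-1/2}\sum_{t\le n}\mu(t)e^{-\mathrm it\omega_j}\|$ denote the strength of the signal.

**Theorem 4.** *Suppose that either the noise is iid, Assumptions 1 and 2 hold and $\ell=1$, or the conditions of Theorem 3 hold.*

*(a) Under $\mathcal H_0$, $\hat p_n$ converges in distribution to the uniform law on $[0,1]$.*

*(b) If $\liminf_n\psi_n/\sqrt{\log n}>\sigma$ and $\sqrt{\ell\log n}\sum_k\|c_k\|=o(\psi_n)$, then $\hat p_n\to0$ in probability.*

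The second condition in (b) is automatic for a real sinusoid whose frequency stays away from $0$ and $\pi$. In that case $\psi_n$ has the order $\sqrt n\sum_k\|c_k\|$.

The constant $\sigma$ cannot be lowered in general. Take real iid Gaussian curves with maximal variance at $u_0$, and a signal proportional to $\cos(\omega_jt)E[X_1X_1(u_0)]$ with $j$ unknown. The problem reduces to finding one mean of size $\psi_n$ among $q$ independent normal variables of variance $\sigma^2/2$. It is classical that this is impossible if $\limsup_n\psi_n/\sqrt{\log n}<\sigma$ [11].

## 5 Conclusion

The Gumbel shape of the highest periodogram peak depends neither on the geometry of the space nor on a Gaussian limit for the ordinates. Its scale is determined by second moments. Its location in general is not, but it can be estimated by randomizing phases. Our results are asymptotic and concern the Fourier frequencies. We have not studied rates of convergence or the finite sample behavior of the test.

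## 6 Proofs and auxiliary lemmas

Throughout, $L=\log n$, the $\epsilon_s$ are independent random signs, and $c,C$ are positive constants that may change. The set $\mathcal F$ is weak* compact and metrizable, so all suprema over it below reduce to countable ones. We use the following standard tools.

**(T1)** Symmetrization and contraction [14, Lemma 6.3, Theorems 4.4 and 4.12]. In particular, if the $\chi_s$ are 1-Lipschitz and vanish at $0$, then for bounded $T\subset\mathbb R^N$
$$E\sup_{x\in T}\Big|\sum_s\epsilon_s\chi_s(x_s)\Big|\le2E\sup_{x\in T}\Big|\sum_s\epsilon_sx_s\Big|.$$

**(T2)** Let $V$ be a sum of independent real variables bounded by $b$, and let $v=\operatorname{Var}V$. Bernstein's inequality gives $P(V-EV\ge x)\le\exp\{-x^2/(2v+2bx)\}$. If $x^2/v\to\infty$ and $bx/v\to0$, Kolmogorov's converse gives $P(V-EV>x)\ge\exp\{-(1+o(1))x^2/(2v)\}$ [14, Lemma 8.1].

**(T3)** Talagrand's inequality, for summands that need not be identically distributed [12]. Consider countably many such sums, with variances at most $v$, whose $s$-th terms are functions of the $s$-th member of an independent sequence. Then $V^*=\sup|V-EV|$ satisfies
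$$P(V^*\ge2EV^*+x)\le\exp\{-cx^2/(v+bx)\}.$$

**(T4)** The Erdős–Turán–Koksma inequality [7, Theorem 1.21]. The discrepancy over boxes of $x_1,\dots,x_N\in[0,1)^k$ is at most
$$C_k\Big(H^{-1}+\sum_{0<|h|_\infty\le H}\Big|N^{-1}\sum_se^{2\pi\mathrm i\langle h,x_s\rangle}\Big|\Big).$$

Theorems 1 and 3 follow from one result on arrays. Let $n^\gamma\le N\le n$ for some fixed $\gamma>0$, and let $\ell=\lfloor n/N\rfloor$. For each $n$, let $\xi_s=(\xi_{s1},\dots,\xi_{sq})$, $s\le N$, be iid centered elements of $B^q$. With $z_{sj}=e^{-\mathrm is\ell\omega_j}$ and a constant $\sigma>0$, put
$$
S_j=N^{-1/2}\sum_sz_{sj}\xi_{sj},\qquad W_j=N^{-1/2}\sum_sU_s\xi_{sj},\qquad\Lambda(y)=\sum_jP_U(\|W_j\|>y),
$$
$$
\hat y=\inf\{y\ge0:\Lambda(y)\le1\},\qquad y(x)=\hat y+\frac{\sigma x}{2\sqrt L},\qquad Z_s=\max_j\|\xi_{sj}\|.
$$
Write $\langle f,g\rangle_j=E[f(\xi_{1j})\overline{g(\xi_{1j})}]$. Let $\|\cdot\|_j$ be the associated seminorm and $\sigma_j=\sup_{f\in\mathcal F}\|f\|_j$. We impose six conditions.

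- **(i)** The variables $|f(\xi_{1j})|^2$ are uniformly integrable over $f\in\mathcal F$, $j$ and $n$.
- **(ii)** For each $\eta>0$, one finite set $\mathcal F_\eta\subset\mathcal F$ is an $\eta$-net of $\mathcal F$ in $\|\cdot\|_j$ for all $j$ and $n$.
- **(iii)** $\max_jE\|S_j\|=o(\sqrt L)$.
- **(iv)** $\max_j\sigma_j\to\sigma$, and $\liminf_n n^{-1}\#\{j:\sigma_j>\sigma-\eta\}>0$ for each $\eta>0$.
- **(v)** For each $k$, $\operatorname{Var}\big(\sum_{i\le k}\operatorname{Re}f_i(S_{j_i})\big)\le k\sigma^2/2+o(1)$, uniformly over $f_i\in\mathcal F$ and distinct $j_i$.
- **(vi)** There is $\tau=\tau_n\to\infty$ with $\tau=o(\sqrt{N/L})$ such that $ER=o(\sqrt L)$, where
$$R=\max_j\sup_{f\in\mathcal F}N^{-1/2}\sum_s|f(\xi_{sj})-\tilde f(\xi_{sj})|.$$
Here $\tilde f(x)$ is obtained by clipping the real and imaginary parts of $f(x)$ to $[-\tau,\tau]$.

**Proposition 2.** *Under (i)–(vi), the following hold for every $x\in\mathbb R$.*

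*(a) $\hat y/\sqrt L\to\sigma$ and $\Lambda(y(x))\to e^{-x}$ in probability.*

*(b) $\#\{j:\|S_j\|>y(x)\}\xrightarrow{d}\operatorname{Poisson}(e^{-x})$.*

*(c) If $E[Z_1^2;Z_1>N^{1/4}]=o(1/L)$, then $\hat y=y_n+o_P(L^{-1/2})$ for a deterministic sequence $y_n$.*

The proof is given in Sections 6.2–6.5. Note that (iii) and (T1) imply
$$
\kappa_n:=\max_jN^{-1/2}E\Big\|\sum_s\epsilon_s\xi_{sj}\Big\|=o(\sqrt L). \tag{6.1}
$$

### 6.1 Proofs of main results

**Proof of Theorem 1.** Take $N=n$ and $\xi_{sj}=X_s$, so that $S_j=\mathcal X_n(\omega_j)$ and $\hat y^2=\hat b_n$. Conditions (i), (iii) and (iv) are immediate. By uniform integrability, $f\mapsto f(X_1)$ is continuous from the weak* compact set $\mathcal F$ to $L^2$, which gives (ii). Condition (v) holds because $\sum_{t\le n}e^{\mathrm it(\omega_j+\omega_{j'})}=0$ for all $j,j'\le q$, and $\sum_{t\le n}e^{\mathrm it(\omega_j-\omega_{j'})}=0$ for $j\ne j'$.

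For (vi), let $u(t)=\sup_fE[|f(X_1)|^2;|f(X_1)|>t]$. Put $\theta_n=\max\{u(n^{1/4})^{1/2},1/L\}$ and $\tau=\theta_n\sqrt{n/L}$. Then $\theta_n\to0$, and $\tau\ge n^{1/4}$ for large $n$. We have
$$|f-\tilde f|\le(|\operatorname{Re}f|-\tau)_++(|\operatorname{Im}f|-\tau)_+.$$
Since $x\mapsto(|x|-\tau)_+$ is a contraction, (T1) gives
$$ER\le2\sqrt n\,u(\tau)/\tau+C\kappa_n\le2\theta_n\sqrt L+C\kappa_n=o(\sqrt L).$$

Proposition 2 now applies, and $y(x)^2=\hat b_n+\sigma^2x+o_P(1)$. The Poisson limit follows by monotonicity in $x$. Under (2.2), part (c) gives $\hat b_n-y_n^2\to0$ in probability, so any median of $\hat b_n$ is $y_n^2+o(1)$. ∎

**Proof of Theorem 3.** *Independent blocks.* For $t$ in the $s$-th block, define $X_t^*$ by replacing all $\zeta_i$ with $i\le(s-1)\ell$ by an independent copy. Use a different copy for each block. The starred blocks are iid copies of $(X_1,\dots,X_\ell)$. Let $\xi_{sj}$ be $\xi_s(\omega_j)$ computed from them.

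Since $\sum_m\nu_m<\infty$ and $n-N\ell<N$, the variable
$$
\Delta_n=(N\ell)^{-1/2}\Big(\sum_{t\le N\ell}\|X_t-X_t^*\|+\sum_{N\ell<t\le n}\|X_t\|\Big)
$$
is $O(n^{\gamma-1/2})$ in $L^r$. It bounds $\|S_j-(n/N\ell)^{1/2}\mathcal X_n(\omega_j)\|$ for all $j$. For all $j$ and all phases, it also bounds the distance between $W_j$ and the sum in (3.1). Hence $|\hat y-\hat b_n^{1/2}|\le\Delta_n$. As $n/N\ell=1+O(N/n)$, it suffices to verify the conditions of Proposition 2. Condition (iii) follows from Assumption 2.

*Moments.* Let $Y$ be a real function of $(X_1,\dots,X_\ell)$ that is 1-Lipschitz for the norm $\ell^{-1/2}\sum_t\|x_t\|$. Write $Y-EY=\sum_{i=0}^\ell d_i$, with martingale differences for the filtration $\mathcal A_i=\sigma(\zeta_t:t\le i)$ and $d_0=E[Y|\mathcal A_0]-EY$.

Obtain $X_{t,i}$ from $X_t$ by resampling $\zeta_i$, or all of $\zeta_0,\zeta_{-1},\dots$ if $i=0$. Then $X_t-X_{t,i}$ vanishes for $t<i$ and has $L^r$ norm at most $2\nu_{t-i}$ otherwise. Therefore
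$$
|d_i|\le D_i:=\ell^{-1/2}\sum_{t=1}^\ell E\big[\|X_t-X_{t,i}\|\,\big|\,\mathcal A_i\big],\qquad(ED_i^r)^{1/r}\le C\ell^{-1/2}.
$$
Burkholder's inequality gives $E|Y-EY|^r\le C$. Taking $Y=\operatorname{Re}f(\xi_{1j})$ proves (i). Taking $Y=Z_1$ gives $E|Z_1-EZ_1|^r\le C$.

Martingale differences with values in an $L^p$ space, $p\ge2$, satisfy [16]
$$
E\Big\|\sum_id_i\Big\|_p^2\le(p-1)\sum_iE\|d_i\|_p^2. \tag{6.2}
$$
Apply this in $\mathbb R^q$, with $p=L$, to the vector $(\|\xi_{1j}\|-E\|\xi_{1j}\|)_j$. The same $D_i$ serve for every coordinate, so the largest coordinate in modulus has second moment $O(L)$. Together with Assumption 2, this gives $EZ_1=O(\sqrt L)$ and hence $EZ_1^r=O(L^{r/2})$.

The condition in Proposition 2(c) follows. So does (vi), with $\tau=\sqrt N/L$, because $ER\le\sqrt N\tau^{1-r}EZ_1^r\to0$.

*Covariances.* For $f,g\in\mathcal F$, both $E[f(X_h)\overline{g(X_0)}]$ and $E[f(X_h)g(X_0)]$ are at most $C\nu_{|h|}$ in modulus. Thus $\sigma^2(\omega)$ is continuous and $\sigma_j^2=\sigma^2(\omega_j)+o(1)$ uniformly, which gives (iv). For every $m$,
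$$\|f-g\|_j^2\le(2m+1)E|(f-g)(X_0)|^2+C\sum_{h>m}\nu_h.$$
Since $\{f(X_0):f\in\mathcal F\}$ is compact in $L^2$, this gives (ii).

Finally, a nontrivial character of $\mathbb Z/n\mathbb Z$ summed over $n-|h|$ consecutive integers has modulus at most $|h|$. Hence $E[f(\mathcal X_n(\omega_j))g(\mathcal X_n(\omega_{j'}))]$ is bounded by $C\sum_h\nu_h\min(h/n,1)=o(1)$ for all $j,j'$. For $j\ne j'$ the same holds with the second factor conjugated. Also $E|f(\mathcal X_n(\omega_j))|^2\le\sigma^2+o(1)$ uniformly. As $E\Delta_n^2\to0$, condition (v) follows. ∎

**Proof of Theorem 2.** Both examples use blocks $\mathbb C^{m_k}$ with unit vectors $e_i$, and independent indices $I_k$ uniform on $\{1,\dots,m_k\}$. We take $m_k\ge n_k^3$. Then $n_k$ independent copies of $I_k$ are distinct with probability tending to one.

(a) Choose $8\le n_k\uparrow\infty$ such that $2^{-k}\sqrt{\log q}\ge a_n$ at $n=n_k$, and put $\eta_k=1/\log n_k$. Take $m_k$ so large that
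$$n_km_k^{-1}\log(n^2m_k2^k)\le\tfrac14\eta_k^2\log n\qquad\text{for all }n\ge3.$$
On $\ell_2=\mathbb C\oplus\bigoplus_k\mathbb C^{m_k}$ use the equivalent norm
$$
\|x\|=\max\Big\{\tfrac12\|x\|_{\ell_2},\ \sup_k(1-\eta_k)\big(|x_0|+|x_k|_{(k)}\big)\Big\},
$$
where $|x_k|_{(k)}$ is the Euclidean norm of the $n_k$ largest coordinates of block $k$. Let $X_1=(\epsilon_0,(2^{-k}\epsilon_ke_{I_k})_{k\ge1})$.

At $n=n_k$, if the indices are distinct, block $k$ of every ordinate has $|\cdot|_{(k)}$ equal to $2^{-k}$. Applying [4] to the coordinate $x_0$ gives
$$M_n\ge\log q+2^{1-k}\sqrt{\log q}-O_P(1).$$
This proves the first claim.

For Gaussian data, let $g$ be the largest modulus of the zeroth coordinate over the $q$ frequencies. Then $g^2-\log q\xrightarrow{d}\mathcal G$. The squared moduli in block $k$ are exponential with mean at most $1/m_k$. By a union bound, with probability at least $1-1/n$ all ordinates satisfy $|x_k|_{(k)}\le\eta_k\sqrt L/2$ for all $k$.

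The blocks together have total variance $1/3$ and weak variance at most $1/4$ in $\ell_2$. By Gaussian concentration, their $\ell_2$ norm is at most $3\sqrt L/4$ at all frequencies, with probability tending to one. On these events, $g\ge3\sqrt L/4$ implies $M_n=g^2$.

(b) Let $m_k=n_k^6$, where $n_1\ge3$ and $n_{k+1}\ge2n_k$. Give block $k$ the norm equal to the sum of the $n_k$ largest moduli, and let $B$ be the $c_0$-sum of the blocks. Put $X_1=(\delta_k\epsilon_ke_{I_k})_k$ with $\delta_k^2=n_k^{-1}\log n_k$.

The first $k-1$ blocks form a finite dimensional vector with weak variance at most $\max_i\delta_i^2n_i/m_i<1$. By Theorem 1, we can choose $n_k$ inductively so that at $n=n_k$ all their ordinates have norm below $\sqrt L$, with probability at least $1-1/k$. Later blocks contribute at most $\sqrt L$. Block $k$ contributes exactly $\sqrt L$ when its indices are distinct. Hence $P(M_{n_k}=\log n_k)\to1$.

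For general $n$, block $k$ of $X_1+\dots+X_n$ is $\delta_kv$ with an integer vector $v$, and
$$E(\|v\|_\infty-1)_+^4\le E\sum_i(v_i^4-v_i^2)\le3n^2/m_k.$$
Blocks with $n_k\ge n$ have norm at most $n\delta_k\le\sqrt{nL}$. Therefore
$$
E\|X_1+\dots+X_n\|\le\sqrt{nL}+\sum_{n_k<n}\sqrt{n_k\log n_k}\,\big(1+2\sqrt n\,n_k^{-3/2}\big)=O(\sqrt{nL}).\qquad∎
$$

**Proof of Proposition 1.** We may assume $r\le3$. By Remark 1, Theorem 1 applies to the data. It also applies to Gaussian data with the same real covariance, whose ordinates are iid copies of $\Gamma$. Their centering is therefore the stated quantile up to $o(1)$. It remains to compare the two maxima. On $B^q$ define
$$
\Phi(x)=L^{-2}\log\sum_j\exp\big(L^2\sqrt{\|x_j\|^2+L^{-2}}\big)\quad\text{in case (a)},
$$
$$
\Phi(x)=L^{-3}\log\sum_{j,u,\vartheta}\exp\big(L^3\operatorname{Re}[e^{\mathrm i\vartheta}x_j(u)]\big)\quad\text{in case (b)},
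$$
where $u$ and $\vartheta$ run over grids of mesh $n^{-2/\alpha}$.

Evaluated at either vector of ordinates, $\Phi$ equals $\sqrt{M_n}+O_P(1/L)$. In (b), this uses that both kinds of data have an integrable $\alpha/2$-Hölder norm. The first three derivatives of $\Phi$ are $O(L^C)$ with respect to the norm $\max_j\|x_j\|$. In this norm, observation $t$ contributes a vector of length $n^{-1/2}\|X_t\|$.

Let $\chi$ be bounded with three bounded derivatives. Replace the observations by Gaussian ones, one at a time. The Taylor terms of orders one and two cancel in expectation, so $E\chi(\sqrt L(\Phi-\sqrt{b_n}))$ changes in total by $O(L^Cn^{1-r/2})=o(1)$. Thus $\sqrt L(\sqrt{M_n}-\sqrt{b_n})$ has the same limit for both kinds of data, and the two centerings differ by $o(1)$. ∎

**Proof of Theorem 4.** Adding $ce^{\mathrm i\varphi t}$ to the data adds $cN^{-1/2}\sum_sU_sw_s$ to the sum in (3.1), with deterministic $|w_s|\le\sqrt\ell$. By Hoeffding's inequality, this has norm at most $4\sqrt{\ell L}\|c\|$, except with $P_U$-probability $4n^{-4}$.

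Apply this to the terms of $\mu$ and to the constant $\mu_0-\bar Y$. Since $\|\bar X\|=o_P(\sqrt{L/n})$, we obtain, uniformly in $y$,
$$
\Lambda(y+e_n)-o(1)\le\Lambda_n^Y(y)\le\Lambda(y-e_n)+o(1),\qquad e_n=8\sqrt{\ell L}\sum_k\|c_k\|+o_P(L^{-1/2}).
$$
Here $\Lambda$ belongs to the array in the proof of Theorem 1 or 3.

Under $\mathcal H_0$ we take all $c_k=0$. Then $\Lambda_n^Y(y(x))\to e^{-x}$ in probability, locally uniformly by monotonicity. Also $\sqrt{M_n^Y}=y(x_n)$ with $x_n\xrightarrow{d}\mathcal G$. Hence $\Lambda_n^Y(\sqrt{M_n^Y})$ is asymptotically standard exponential, which proves (a).

For (b), Assumption 2 at the frequency attaining $\psi_n$ gives $\sqrt{M_n^Y}\ge\psi_n-o_P(\sqrt L)$. So for some $\delta>0$, with probability tending to one, $\sqrt{M_n^Y}-e_n\ge(\sigma+\delta)\sqrt L$. By Proposition 2(a), $\Lambda((\sigma+\delta)\sqrt L)\to0$ in probability. ∎

### 6.2 Auxiliary lemmas on large deviations

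From now on (i)–(vi) are in force, and all bounds are for large $n$. Choose $\delta_n\to0$ so slowly that $\Omega_n=\{R\le\delta_n\sqrt L\}$ has probability tending to one. For a sum
$$T=N^{-1/2}\sum_sa_s\xi_{sj},\qquad|a_s|\le1,$$
and $g\in\mathcal F$, write $h_g(T)=\operatorname{Re}N^{-1/2}\sum_sa_s\tilde g(\xi_{sj})$. The summands of $h_g(T)$ are uniformly $o(L^{-1/2})$, and
$$
|\operatorname{Re}g(T)-h_g(T)|\le R,\qquad|Eh_g(T)|\le ER=o(\sqrt L). \tag{6.3}
$$

**Lemma 1.** *For all $A,\delta>0$ there are $\eta\in(0,\delta]$ and $C$ with the following property, uniformly in $j$ and $(a_s)$. On $\Omega_n$, outside an event of probability at most $n^{-A}$, we have $\|T\|\le C\sqrt L$ and*
$$
|\operatorname{Re}f(T)-h_g(T)|\le\delta\sqrt L\quad\text{for all }f,g\in\mathcal F\text{ with }\|f-g\|_j\le\eta .
$$
*The same holds for random $(a_s)$ independent of the array.*

*Proof.* Splitting into real and imaginary parts and using (T1) and (6.1), we get
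$$E\sup_f|h_f(T)-Eh_f(T)|\le C\kappa_n=o(\sqrt L).$$
Clipping is 1-Lipschitz, so $h_f(T)-h_g(T)$ has variance at most $\eta^2$ when $\|f-g\|_j\le\eta$. By (T3) and (6.3), the supremum of these differences exceeds $\delta\sqrt L/2$ with probability at most $\exp\{-c\delta^2L/(\eta^2+o(1))\}$. This is below $n^{-A}/2$ for small $\eta$.

In the same way, $\sup_f|h_f(T)|\le C\sqrt L$ outside probability $n^{-A}/2$ if $C$ is large. Now apply (6.3) on $\Omega_n$. For random coefficients, condition on them. ∎

Let $W_j^{(1)},W_j^{(2)},\dots$ be versions of $W_j$ with the same array and independent sequences of phases.

**Lemma 2.** *(a) For each $\delta>0$ there is $c>0$ such that, for all $j$,*
$$
P\big(\Omega_n,\ \operatorname{Re}f(W_j)>(\|f\|_j+\delta)\sqrt L\text{ for some }f\in\mathcal F\big)\le n^{-1-c}.
$$
*(b) For each $k\ge1$ and $\beta>0$ there is $\delta>0$ such that, for all distinct $j_1,\dots,j_k$,*
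$$
P\big(\Omega_n,\ \min_{i\le k}\|S_{j_i}\|>(\sigma-\delta)\sqrt L\big)\le n^{-k+\beta}.
$$
*The same holds with $W_{j_i}^{(i)}$ in place of $S_{j_i}$, and then the indices need not be distinct.*

*Proof.* (a) Use Lemma 1 with $\delta/4$ and $A=2$. Outside its exceptional event, the event in question implies $h_g(W_j)>(\|g\|_j+\delta/2)\sqrt L$ for some $g\in\mathcal F_\eta$. The variable $h_g(W_j)$ is centered, with variance at most $\|g\|_j^2/2$. By (T2), the probability for each $g$ is at most
$$\exp\{-L(\|g\|_j+\delta/2)^2/(\|g\|_j^2+o(1))\}.$$
The claim follows because $\|g\|_j$ is bounded and $\mathcal F_\eta$ is finite.

(b) Use Lemma 1 with $A=k+1$. Outside the exceptional events, there are $g_i\in\mathcal F_\eta$ with $\sum_ih_{g_i}(S_{j_i})>k(\sigma-2\delta)\sqrt L$. For fixed $g_i$, the left side is a sum over $s$ of independent terms of size $o(L^{-1/2})$, with mean $o(\sqrt L)$.

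By (i), clipping changes its standard deviation by $o(1)$. By (v), its variance is thus at most $k\sigma^2/2+o(1)$. Now (T2) gives the bound $n^{-k(1-2\delta/\sigma)^2+o(1)}$, which suffices for small $\delta$. With independent phases the variance is at most $\sum_i\sigma_{j_i}^2/2$, and the argument is the same. ∎

**Lemma 3.** *$\hat y/\sqrt L\to\sigma$ in probability.*

*Proof.* Lemma 2(a) and (iv) give $E[\Lambda((\sigma+2\delta)\sqrt L);\Omega_n]\to0$. This proves the upper bound.

Fix $\eta\in(0,\sigma/4)$. By (iv) and (i), there is a constant $K$ such that at least $cn$ indices $j$ admit an $f_j\in\mathcal F$ with
$$E[|f_j(\xi_{1j})|^2;|f_j(\xi_{1j})|\le K]\ge(\sigma-2\eta)^2.$$
By Hoeffding's inequality, with probability tending to one, all the corresponding averages over $s\le N$ are at least $(\sigma-3\eta)^2$.

Given the array, split $\operatorname{Re}f_j(W_j)$ into the terms with $|f_j(\xi_{sj})|\le K$ and the rest. The rest is symmetric and independent of the first part. The first part has variance between $(\sigma-3\eta)^2/2$ and $K^2/2$. Kolmogorov's bound in (T2) yields
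$$P_U\big(\|W_j\|>(\sigma-4\eta)\sqrt L\big)\ge n^{-1+c'}$$
for some $c'>0$ and all these $j$. Hence $\Lambda((\sigma-4\eta)\sqrt L)\to\infty$ in probability. ∎

### 6.3 The exponential tail

Put $V_j=2\sqrt L(\|W_j\|-\hat y)/\sigma$ and
$$
\lambda(x)=\Lambda(y(x))=\sum_jP_U(V_j>x),\qquad I(x)=\int_x^\infty\lambda(v)\,dv=\sum_jE_U(V_j-x)_+ .
$$
The next lemma completes the proof of Proposition 2(a). It turns the rough bounds above into exact asymptotics by showing that $I$ approximately solves $I'=-I$.

**Lemma 4.** *For every $x$, both $\lambda(x)$ and $I(x)$ converge to $e^{-x}$ in probability.*

*Proof.* Fix $x_0>0$ and a small $\delta>0$, and let $|x|\le x_0$. Take $\eta$ from Lemma 1 with $A=5$. We work on $\Omega_n\cap\{y(-x_0)\ge(\sigma-\delta)\sqrt L\}$, whose probability tends to one by Lemma 3.

*Step 1: integration by parts.* Fix $j$ and the array, and write $U_s=e^{\mathrm i\vartheta_s}$. On the torus of angles consider the functions
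$$
F=\|W_j\|,\qquad h_g=h_g(W_j),\qquad G=\log\sum_{g\in\mathcal F_\eta}e^{h_g},\qquad w_g=e^{h_g-G}.
$$
The function $F$ is Lipschitz and $G$ is smooth. Green's identity for $(V_j-x)_+$ and $G$ reads
$$
E_U[\alpha_j\mathbf 1_{\{V_j>x\}}]=E_U[\beta_j(V_j-x)_+],\qquad\alpha_j=\frac{2\nabla F\cdot\nabla G}{\sigma^2},\quad\beta_j=\frac{-\Delta G}{\sigma\sqrt L}. \tag{6.4}
$$
We will show that $\alpha_j$ and $\beta_j$ are close to one on essentially all of $\{V_j>x\}$. Define
$$
Q(f,g)=N^{-1}\sum_s\operatorname{Im}(U_s\tilde f(\xi_{sj}))\operatorname{Im}(U_s\tilde g(\xi_{sj})).
$$
Since $\Delta h_g=-h_g$ and $|\nabla h_g|^2=Q(g,g)$, we have
$$
\Big|-\Delta G-\sum_gw_gh_g\Big|\le\max_{g\in\mathcal F_\eta}Q(g,g),\qquad0\le\max_{g\in\mathcal F_\eta}h_g-\sum_gw_gh_g\le\log|\mathcal F_\eta|. \tag{6.5}
$$

At a point where $F$ is differentiable, choose $f^*\in\mathcal F$ with $f^*(W_j)=F$. The nonnegative function $F-\operatorname{Re}f^*(W_j)$ vanishes there, so $\partial_sF=-N^{-1/2}\operatorname{Im}(U_sf^*(\xi_{sj}))$. Consequently
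$$
\Big|\nabla F\cdot\nabla G-\sum_gw_gQ(f^*,g)\Big|\le2\tau N^{-1/2}R=o(1). \tag{6.6}
$$

*Step 2: concentration of $Q$.* Here probabilities refer to the array and the phases together. By (i), $EQ(f,g)=\frac12\operatorname{Re}\langle f,g\rangle_j+o(1)$ uniformly. Both the summands and the variance of $Q(f,g)$ are $O(\tau^2/N)=o(1/L)$.

For fixed $g$, each summand is a linear combination of the clipped real and imaginary parts of $f(\xi_{sj})$. The coefficients are bounded by $2\tau/N$ and do not depend on $f$. So (T1) gives
$$E\sup_f|Q(f,g)-EQ(f,g)|\le C\tau N^{-1/2}\kappa_n=o(1).$$
By (T3), outside an event of probability $n^{-5}$,
$$
\big|Q(f,g)-\tfrac12\operatorname{Re}\langle f,g\rangle_j\big|\le\delta\qquad\text{for all }f\in\mathcal F,\ g\in\mathcal F_\eta. \tag{6.7}
$$
Let $\mathcal E_j$ be the event that (6.7) holds together with the conclusions of Lemma 1 for $T=W_j$. Let $\mathcal E_j'$ be the event that $\operatorname{Re}f(W_j)\le(\|f\|_j+\delta)\sqrt L$ for all $f\in\mathcal F$.

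*Step 3: the main term.* Suppose that $\mathcal E_j\cap\mathcal E_j'\cap\{V_j>x\}$ occurs. Then
$$(\sigma-\delta)\sqrt L\le F\le(\sigma+2\delta)\sqrt L,\qquad\Big|\max_{g\in\mathcal F_\eta}h_g-F\Big|\le\delta\sqrt L.$$
By (6.5) and (6.7), $\beta_j=1+O(\delta)$. Constants multiplying $\delta$ depend only on $\sigma$ in this step and the next.

The functional $g^*=\sum_gw_gg$ belongs to $\mathcal F$, and (6.5) gives $\operatorname{Re}g^*(W_j)\ge F-3\delta\sqrt L$. Applying $\mathcal E_j'$ to $(f^*+g^*)/2$ shows that
$$\|(f^*+g^*)/2\|_j\ge\sigma-4\delta.$$
But $\|f^*\|_j$ and $\|g^*\|_j$ are at most $\sigma+o(1)$. Expanding the square gives $\operatorname{Re}\langle f^*,g^*\rangle_j=\sigma^2+O(\delta)$. By (6.6) and (6.7), $\alpha_j=1+O(\delta)$.

*Step 4: the exceptional events.* On $\Omega_n$, the quantities $F$, $h_g$ and $Q$ are $O(n)$. Hence the integrands in (6.4), and those defining $\lambda$ and $I$, are $O(n^3)$. On $\mathcal E_j$ they are $O(L^2)$.

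We have $P(\Omega_n\setminus\mathcal E_j)\le2n^{-5}$ and, by Lemma 2(a), $P(\Omega_n\setminus\mathcal E_j')\le n^{-1-c}$. After summation over $j$, the exceptional events therefore contribute $o_P(1)$, uniformly in $|x|\le x_0$. Summing (6.4) gives $|\lambda-I|\le C\delta(\lambda+I)+o_P(1)$. For small $\delta$ this implies
$$
|\lambda(x)-I(x)|\le C\delta I(x)+o_P(1)\qquad\text{uniformly in }|x|\le x_0. \tag{6.8}
$$

*Step 5: conclusion.* By the definition of $\hat y$, we have $\lambda(0)\le1\le\lambda(0-)$. As $I$ is continuous, (6.8) gives $|I(0)-1|\le C\delta+o_P(1)$. Since $I'=-\lambda$ almost everywhere, (6.8) and Gronwall's inequality give
$$\sup_{|x|\le x_0}\big(|I(x)-e^{-x}|+|\lambda(x)-e^{-x}|\big)\le C(x_0,\sigma)\,\delta+o_P(1).$$
Let $\delta\downarrow0$. ∎

### 6.4 Poisson approximation

Fix $k$, and put $m=\lceil L^2\rceil$ and $H=m^{2k+1}$. Call $\mathbf j\in\{1,\dots,q\}^k$ *resonant* if $\ell\langle h,\mathbf j\rangle/n$ is within $N^{-1/2}$ of an integer for some $h\in\mathbb Z^k$ with $0<|h|_\infty\le H$. Tuples with a repeated index are resonant.

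**Lemma 5.** *There are at most $n^{k-\gamma/3}$ resonant tuples. For every other tuple, one can couple a uniform random permutation $\rho$ of $\{1,\dots,N\}$ with iid uniform phases $U_s^{(i)}$ so that*
$$
P\Big(\max_{s\le N,\,i\le k}|z_{\rho(s),j_i}-U_s^{(i)}|>4\pi/m\Big)\le n^{-k-1}.
$$

*Proof.* Fix $h$, an index $i$ with $h_i\ne0$, and all entries of $\mathbf j$ other than $j_i$. As $j_i$ varies, $\ell\langle h,\mathbf j\rangle/n$ moves in steps of size $\theta\in[1/(2N),H/N]$. It comes near at most $n\theta+3$ integers, and is within $N^{-1/2}$ of each for at most $3N^{-1/2}/\theta$ values of $j_i$. This leaves $O(nN^{-1/2})$ values of $j_i$. In total there are $O(H^kn^kN^{-1/2})$ resonant tuples, which proves the first claim.

Now let $\mathbf j$ be nonresonant. Divide the $k$-torus into $m^k$ equal cubes, and number them so that consecutive cubes share a face. For the $N$ points $(z_{sj_i})_{i\le k}$, each normalized exponential sum in (T4) is a geometric sum of modulus at most $N^{-1/2}$. Hence the number of points in each cube differs from $N/m^k$ by at most $N/(4m^{2k})$.

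By Hoeffding's inequality, the same holds for the $N$ random points $(U_s^{(i)})_{i\le k}$, except with probability $2m^k\exp\{-N/(8m^{4k})\}\le n^{-k-1}$.

Sort both sets of points by cube number, breaking ties among the random points uniformly at random. Match points of equal rank. By exchangeability, the resulting permutation is uniform. In each set, the number of points in the first $a$ cubes is within $N/(4m^k)$ of $aN/m^k$. Matched points thus lie in the same or in consecutive cubes. ∎

**Proof of Proposition 2(b).** Let $\rho$ be a uniform permutation independent of the array $\xi$, and put $S_j^\rho=N^{-1/2}\sum_sz_{\rho(s),j}\xi_{sj}$. Both $\hat y$ and $\Omega_n$ are symmetric in $\xi_1,\dots,\xi_N$. Hence replacing $(S_j)$ by $(S_j^\rho)$ does not change the joint law with $\hat y$ and $\mathbf 1_{\Omega_n}$.

Given $\xi$, the $k$-th factorial moment of $\#\{j:\|S_j^\rho\|>y(x)\}$ is the sum, over tuples of distinct indices, of
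$$P_{\mathbf j}=P\big(\min_i\|S_{j_i}^\rho\|>y(x)\,\big|\,\xi\big).$$
Write $p_j(x)=P_U(\|W_j\|>y(x))$ and fix $\varepsilon>0$.

For nonresonant $\mathbf j$, use the coupling of Lemma 5, independently of $\xi$. When it succeeds, $S_{j_i}^\rho-W_{j_i}^{(i)}$ is $4\pi/m$ times a sum of the form in Lemma 1. Since $C\sqrt L/m\le1/L$, the variables
$$e_{\mathbf j}=P\big(\max_i\|S_{j_i}^\rho-W_{j_i}^{(i)}\|>1/L\,\big|\,\xi\big)$$
satisfy $E[e_{\mathbf j};\Omega_n]=O(n^{-k-1})$. Their sum is thus $o_P(1)$. The $W_{j_i}^{(i)}$ are independent given $\xi$, so
$$
\prod_ip_{j_i}(x+\varepsilon)-e_{\mathbf j}\le P_{\mathbf j}\le\prod_ip_{j_i}(x-\varepsilon)+e_{\mathbf j}.
$$

For resonant tuples, use Lemma 2(b) with $\beta=\gamma/6$, together with Lemmas 3 and 5 and Markov's inequality. They show that the sum of $P_{\mathbf j}$ over resonant tuples of distinct indices is $o_P(1)$. They also show that the sum of $\prod_ip_{j_i}(x\pm\varepsilon)$ over all resonant tuples is $o_P(1)$.

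The conditional factorial moment therefore lies between $\lambda(x+\varepsilon)^k-o_P(1)$ and $\lambda(x-\varepsilon)^k+o_P(1)$. By Lemma 4 it converges to $e^{-kx}$ in probability. Every subsequence has a further subsequence along which this holds almost surely for all $k$. The method of moments and dominated convergence give the Poisson limit. ∎

### 6.5 Deterministic centering

**Proof of Proposition 2(c).** For $v\in\mathbb R^N$ put
$$
\Psi(v)=\min_{y\ge0}\Big\{y+\sum_jE_U\Big(\Big\|N^{-1/2}\sum_sv_sU_s\xi_{sj}\Big\|-y\Big)_+\Big\}.
$$
At $v=\mathbf 1=(1,\dots,1)$, the right derivative in $y$ is $1-\Lambda(y)$, so the minimum is attained at $\hat y$. By Lemma 4,
$$
\Psi(\mathbf 1)=\hat y+\frac{\sigma I(0)}{2\sqrt L}=\hat y+\frac{\sigma}{2\sqrt L}+o_P(L^{-1/2}). \tag{6.9}
$$

The function $\Psi$ is convex, positively homogeneous, and invariant under changing the sign of any $v_s$. It is Lipschitz in $v_s$ with constant $N^{-1/2}Z_s$. Thus $D_s=\Psi(\mathbf 1)-\Psi(\mathbf 1-e_s)$ satisfies $0\le D_s\le N^{-1/2}Z_s$. Subadditivity gives $(N-1)\Psi(\mathbf 1)\le\sum_s\Psi(\mathbf 1-e_s)$, that is, $\sum_sD_s\le\Psi(\mathbf 1)$.

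Since $\Psi(\mathbf 1-e_s)$ does not depend on $\xi_s$, the Efron–Stein inequality [13] yields
$$
\operatorname{Var}\Psi(\mathbf 1)\le E\sum_sD_s^2\le N^{-1/4}E\Psi(\mathbf 1)+E[Z_1^2;Z_1>N^{1/4}].
$$
By (6.9) and Lemma 3, a median of $\Psi(\mathbf 1)$ is $O(\sqrt L)$. Mean and median differ by at most one standard deviation, so the last display implies $E\Psi(\mathbf 1)=O(\sqrt L)$. It then gives $\operatorname{Var}\Psi(\mathbf 1)=o(1/L)$. By (6.9), the claim holds with $y_n=E\Psi(\mathbf 1)-\sigma/(2\sqrt L)$. ∎

## References

1. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
2. C. Cerovecki, V. Characiejus and S. Hörmann. The maximum of the periodogram of Hilbert space valued time series. arXiv:2007.02188, 2020.
3. V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2017.
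4. R. A. Davis and T. Mikosch. The maximum of the periodogram of a non-Gaussian sequence. *Ann. Probab.* 27, 1999.
5. C. Decker, D. Kong and S. Volgushev. Simultaneous hypothesis testing for comparing many functional means. arXiv:2506.11889, 2025.
6. H. Dette, K. Kokot and A. Aue. Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* 48, 2020.
7. M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.
8. R. A. Fisher. Tests of significance in harmonic analysis. *Proc. Roy. Soc. London A* 125, 1929.
9. S. Hörmann and P. Kokoszka. Weakly dependent functional data. *Ann. Statist.* 38, 2010.
10. S. Hörmann, P. Kokoszka and G. Nisol. Testing for periodicity in functional time series. *Ann. Statist.* 46, 2018.
11. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
12. T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 2005.
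13. B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. Z. Lin and W. Liu. On maxima of periodograms of stationary processes. *Ann. Statist.* 37, 2009.
16. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
17. W. S. Rhee and M. Talagrand. Bad rates of convergence for the central limit theorem in Hilbert space. *Ann. Probab.* 12, 1984.
18. R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.
19. R. Sagawa, Y. Liu and V. Patilea. An information criterion for detecting periodicities in functional time series. arXiv:2603.21161, 2026.
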